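# Optimal Front-Independent Cubature of the Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected hypervolume improvement (EHVI) rates a candidate in multiobjective optimization by averaging its gain in dominated hypervolume over a Gaussian prediction. It is often evaluated by a cubature rule, that is, a weighted sum of hypervolume improvements at finitely many nodes. Monte Carlo integration has this form, and so does the exact center-of-mass formula of Hupkens, Emmerich and Deutz.

This paper determines how many nodes are needed when the nodes and their real weights are chosen before the Pareto front approximation is known. The number of objectives $m\ge2$ and a nondegenerate Gaussian, possibly correlated, are fixed. For small $\varepsilon$ and $\delta$, an error of at most $\varepsilon(\mathrm{EHVI}+\delta)$ on every front takes $\Theta(\varepsilon^{-m/(m+1)}\log^m(1/\delta))$ nodes. For randomized rules and root-mean-square error, it takes $\Theta(\varepsilon^{-2m/(3m+1)}\log^m(1/\delta))$ nodes. For independent objectives and fronts on a known grid with an odd number $n$ of values per objective, exact integration takes precisely $((n+1)/2)^m$ nodes. The center-of-mass rule can therefore be reduced by a factor of $2^m$ and no more. We also determine, up to logarithmic factors, how the cost of a given absolute error depends on the size of the front, except for an intermediate range of sizes when $m\ge4$.

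## 1 Introduction

When several objectives can only be evaluated by expensive experiments, a statistical model is used to decide which experiment to run next. A Gaussian process predicts the objective vector of each candidate by a normal distribution. The expected hypervolume improvement [2] turns this prediction into a score: the average volume that the candidate would add to the region dominated by the $n$ best points found so far.

Hupkens, Emmerich and Deutz [1] computed the EHVI for $m$ independent objectives by cutting the objective space into $(n+1)^m$ cells. They observed that each cell contributes its probability times the hypervolume improvement at its center of mass. The resulting *2-term scheme* has the same form as the Monte Carlo method with which they compared it. Both evaluate the ordinary hypervolume improvement at a list of nodes and take a weighted sum.

Such sums remain in use, especially for correlated objectives [8]. This paper asks how short they can be made. For the exact scheme, only a factor of about $2^m$ can be saved. Once an error $\varepsilon$ is tolerated, far fewer than $1/\varepsilon$ nodes suffice in every fixed dimension, for all fronts of all sizes at once. The table shows the number of nodes for absolute error $\varepsilon$, a fixed Gaussian, and rules that do not depend on the front.

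| Rule | Nodes | For $m=3$ |
|---|---|---|
| Plain Monte Carlo | $\Theta(\varepsilon^{-2})$ | $\varepsilon^{-2}$ |
| Deterministic axis-parallel product grid | $\Omega(\varepsilon^{-m/2})$ | $\varepsilon^{-3/2}$ |
| Best deterministic rule | $\Theta(\varepsilon^{-m/(m+1)})$ | $\varepsilon^{-3/4}$ |
| Best randomized rule | $\Theta(\varepsilon^{-2m/(3m+1)})$ | $\varepsilon^{-3/5}$ |

Expected improvements are often extremely small [9], so relative error matters too. We show that keeping relative accuracy down to EHVI values of size $\delta$ multiplies the last two rows by $\Theta(\log^m(1/\delta))$. The lower bounds use no complexity hypothesis. They apply to cubature rules, and not to algorithms that inspect or transform the front.

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 treats exact rules. Section 5 constructs the approximate rules, and Section 6 proves them optimal. Section 7 takes the size of the front into account, and Section 8 lists open questions.

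## 2 Preliminaries

All $m\ge2$ objectives are maximized, and the reference point is moved to the origin. Vector inequalities are componentwise. The prediction is $Y\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite and density $\rho$. Positive constants $c,C$, and the constants in asymptotic notation, depend only on $m,\mu,\Sigma$.

### 2.1 The Expected Hypervolume Improvement

A *front* is a finite, possibly empty set $P\subset(0,\infty)^m$. Removing its dominated points changes none of the quantities below. Its non-dominated region is
$$U_P=\{y\in(0,\infty)^m:\ \text{no } p\in P \text{ satisfies } y\le p\}.$$
This set is closed under increasing any coordinate. For a measurable $A\subseteq(0,\infty)^m$, put
$$H_A(x)=\operatorname{vol}\{y\in A:y\le x\}.$$
The hypervolume improvement of $x$ is $H_P(x):=H_{U_P}(x)$, and
$$\mathrm{EHVI}(P)=\mathbb E\,H_P(Y).$$
The function $H_P$ is continuous and nondecreasing, and $0\le H_P(x)\le\prod_i(x_i)_+$. For a box $A=\prod_i(l_i,u_i]$,
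$$H_A(x)=\prod_i\big((x_i-l_i)_+-(x_i-u_i)_+\big),\tag{1}$$
where the second term is zero if $u_i=\infty$.

### 2.2 Cubature Rules

**Definition 1.** A *rule* $Q$ is a finite list of nodes $x^{(k)}\in\mathbb R^m$ with weights $w_k\in\mathbb R$. Its estimate is $Q(P)=\sum_k w_kH_P(x^{(k)})$. In a *randomized rule* the list is random. The list may depend on $\mu$, $\Sigma$, the required accuracy and the class of admissible fronts, but not on $P$. The *cost* is the expected number of nodes, and the *error* is
$$\operatorname{err}(Q,P)=\big(\mathbb E\,|Q(P)-\mathrm{EHVI}(P)|^2\big)^{1/2}.$$
A rule is *$(\varepsilon,\delta)$-accurate* if $\operatorname{err}(Q,P)\le\varepsilon(\mathrm{EHVI}(P)+\delta)$ for all fronts $P$.

The cost counts evaluations of the hypervolume improvement. It does not include the preparation of the weights, which involves no front.

**Problem 1.** What is the least cost of a rule that is exact, or has a prescribed accuracy, on a given class of fronts?

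In lower bounds we may give points of $P$ the coordinate $+\infty$. To see this, replace $+\infty$ by a number that tends to infinity. The value at each node is eventually constant, and the EHVI converges by dominated convergence. By Fatou's lemma, error guarantees pass to the limit.

Throughout, we write
$$\alpha=1+\frac1m\ \text{ for deterministic rules},\qquad \alpha=\frac32+\frac1{2m}\ \text{ for randomized rules}.$$

## 3 Related Work

For independent objectives, the running times of [1] have been improved by algorithms that work on the front itself. Two and three objectives take $\Theta(n\log n)$ time [3], and box decompositions handle higher dimensions [4]. Deng et al. [5] showed that the EHVI equals one hypervolume improvement of a transformed front; see also [6]. This identity relies on independence. It is not a rule in the sense of Definition 1, because it changes the front.

Among cubature rules, Daulton et al. [7] use quasi-Monte Carlo samples, and Rahat et al. [8] study Gauss–Hermite nodes experimentally. On a bounded cube, the theory of functions with a bounded mixed derivative gives $N$-node errors of order $N^{-1}$, up to logarithms, for deterministic rules [10]. It gives order $N^{-3/2}$ for randomized rules [11]. Both exponents are improved below, because the mixed derivative of $H_P$ is also monotone. We know of no earlier determination of the optimal rates for the EHVI.

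Several of our tools are borrowed:

- Halving the number of nodes in Section 4 is an instance of Gaussian quadrature for splines [17].
- Section 5 uses the Faber basis of sparse grids [10, 12], with index sets of the kind studied by Griebel and Knapek [13]. Combining rules on cubes with decreasing budgets follows Dũng and Nguyen [14].
- Section 6 uses Bakhvalov's method of bumps with random signs (see [16]). Independent changes along an antichain of cells appear in Papageorgiou's lower bounds for monotone integrands [15]. The final choice of signs follows the proof of Littlewood's mixed-norm inequality.
- The error criterion is modeled on relative $(p,\varepsilon)$-approximations [18].

## 4 Exact Cubature on a Grid

In this section the objectives are independent, and each has $n$ prescribed positive values. A front is *on the grid* if all coordinates of its points are among these values. The $(n+1)^m$ centers of mass in [1], and their probabilities, depend on the front only through the grid. They therefore form one rule that is exact for all fronts on the grid. Nodes in dominated cells contribute zero and are skipped in [1].

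### 4.1 Halving the Nodes in Each Objective

Let $n$ be odd, adding one value if necessary, and put $k=(n+1)/2$. Consider one objective $Y_i$, with values $s_1<\dots<s_n$, and let $s_0=0$. The function $\mathrm{EI}(t)=\mathbb E(Y_i-t)_+$ is positive, strictly decreasing and strictly convex.

For $1\le a\le k$, let $L_a$ be its secant through $s_{2a-2}$ and $s_{2a-1}$, and let $L_{k+1}=0$. The slopes of these lines increase strictly, so
$$L_a(t)-L_{a+1}(t)=w_a(x_a-t)$$
for some $w_a>0$ and $x_a\in\mathbb R$. Outside its own interval, a secant lies strictly below $\mathrm{EI}$. Hence $s_{2a-1}<x_a<s_{2a}$ for $a<k$. Also $x_k>s_n$, since $L_k(s_n)>0$. For $t\in\{s_{2a-2},s_{2a-1}\}$ we obtain
$$\sum_b w_b(x_b-t)_+=\sum_{b\ge a}\big(L_b(t)-L_{b+1}(t)\big)=L_a(t)=\mathrm{EI}(t).$$
Thus these $k$ nodes integrate all $n+1$ functions $(x-s_j)_+$ exactly.

By independence and (1), the tensor product of the $m$ one-dimensional rules integrates $H_A$ exactly for every grid cell $A$. If $P$ is on the grid, then $U_P$ is a disjoint union of cells, so the rule is exact for $P$.

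For example, the first three-objective test problem of [1] has the values $1,2,3$, mean $3$ and standard deviation $2$ in each objective. The nodes are approximately $1.589$ and $4.335$, with weights $0.294$ and $0.598$. The product rule has 8 nodes for a grid of 64 cells.

### 4.2 Lower Bound

Suppose that a deterministic rule is exact for the empty front and for all one-point fronts on the grid. It then integrates the functions
$$H_\emptyset(x)-H_{\{p\}}(x)=\prod_i\min\{(x_i)_+,p_i\}\tag{2}$$
exactly; here $\emptyset$ denotes the empty front. In one variable, the factors span all continuous functions that vanish on $(-\infty,0]$, are linear between consecutive $s_j$, and are constant after $s_n$.

For each odd $j\le n$, take the function of this kind that is 1 at $s_j$ and 0 at the other grid values. It is positive on $(s_{j-1},s_{j+1})$ and zero elsewhere, where $s_{n+1}=\infty$. Products of these functions are positive on $\lceil n/2\rceil^m$ disjoint boxes. Each product has positive expectation, so each box contains a node. We have shown:

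**Theorem 1.** *Let the objectives be independent, and fix a grid with $n$ positive values per objective. The least cost of a deterministic rule that is exact for all fronts on the grid lies between $\lceil n/2\rceil^m$ and $\lceil (n+1)/2\rceil^m$. For odd $n$ it equals $((n+1)/2)^m$ and is attained with positive weights.*

The same argument limits product grids as approximations. A product grid with $N$ nodes has at most $N^{1/m}$ values in some coordinate. These values miss an interval $(u,v)\subset[1,2]$ of length at least $N^{-1/m}/2$. In this coordinate take the tent function
$$2\min\{x_+,(u+v)/2\}-\min\{x_+,u\}-\min\{x_+,v\},$$
and in the other coordinates take the tent over $[1,2]$. The product vanishes at all nodes and has expectation at least $cN^{-2/m}$. It is a combination of functions (2) whose absolute coefficients sum to $4^m$. Hence some front with at most one point has error $\Omega(N^{-2/m})$.

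## 5 Approximate Cubature for All Fronts

We now construct $(\varepsilon,\delta)$-accurate rules of cost $O(\varepsilon^{-1/\alpha}\log^m(1/\delta))$, for $0<\varepsilon,\delta\le1/2$. The integral over one cube is first decomposed into small terms. We then select some of these terms, and finally combine the cubes.

### 5.1 Decomposition into Hat Functions

Fix a cube $B=b+[0,s]^m$ with $b\ge0$, and put
$$f(t)=H_P(b+st),\qquad M=f(2,\dots,2),\qquad W_B=M s^m\max_B\rho .$$
Note that $\int_BH_P\,\rho\le W_B$.

The Faber basis on $[0,1]$ is arranged in levels. Level 0 consists of $1-t$ and $t$, with coefficients $f(0)$ and $f(1)$. Level $j\ge1$ has one hat of height 1 on each dyadic interval $[u,u+2^{1-j}]$, with coefficient
$$f(u+2^{-j})-\tfrac12\big(f(u)+f(u+2^{1-j})\big).$$
The levels up to $J$ sum to the piecewise linear interpolant with mesh $2^{-J}$.

Tensor products give basis functions $\varphi_{j,k}$ and coefficients $\lambda_{j,k}$. Here $j\in\mathbb N_0^m$ is the level and $k$ is the position. Write $|j|=\sum_ij_i$ and $j^*=\max_ij_i$. Level $j$ has at most $2^{m+|j|}$ positions. Define
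$$I_{j,k}=\lambda_{j,k}\int_B\varphi_{j,k}\big((x-b)/s\big)\,\rho(x)\,dx .$$
Each $I_{j,k}$ is a combination of at most $3^m$ values of $H_P$ in $B$, with nodes and weights that do not depend on $P$.

**Lemma 1.** *For every front, $\int_BH_P\,\rho=\sum_{j,k}I_{j,k}$, and*
$$|I_{j,k}|\le W_B\,4^{-|j|},\qquad \sum_k|I_{j,k}|\le2^mW_B\,2^{-|j|-j^*}.\tag{3}$$

*Proof.* The integral in the definition of $I_{j,k}$ is at most $2^{-|j|}s^m\max_B\rho$. For (3) it therefore suffices to show
$$|\lambda_{j,k}|\le M2^{-|j|},\qquad\sum_k|\lambda_{j,k}|\le2^mM2^{-j^*}.$$
This is clear for $j=0$. Otherwise let $S=\{i:j_i\ge1\}$. The position $k$ fixes $t_i\in\{0,1\}$ for $i\notin S$. By Fubini's theorem,
$$f(t)=\int_{v\in\mathbb R^S,\ v\le t_S}G(v)\,dv,$$
where
$$G(v)=s^{|S|}\operatorname{vol}_{m-|S|}\{y\le(b+st)_{S^c}:(b_S+sv,\,y)\in U_P\}.$$
If $S$ contains all coordinates, this volume is read as an indicator.

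Since $U_P$ is closed under increasing coordinates, $G$ is nondecreasing in every variable. For $v\in[0,1]^S$ it follows that
$$0\le G(v)\le\int_{[1,2]^S}G\le M .$$
Put $\Delta_iG(v)=G(v+2^{-j_i}e_i)-G(v)$. The definition of the coefficients gives
$$\lambda_{j,k}=(-\tfrac12)^{|S|}\int_{\prod_{i\in S}[u_i,\,u_i+2^{-j_i}]}\Big(\prod_{i\in S}\Delta_i\Big)G(v)\,dv,$$
where the $u_i$ are the left endpoints of the hats. The domain has volume $2^{-|j|}$, which proves the first bound.

Now choose $i$ with $j_i=j^*$. The integrand is a signed sum of $2^{|S|-1}$ translates of $\Delta_iG\ge0$. Let $u_i$ run through its values while the rest of the position and the offset $v-u$ stay fixed. Each translate then runs through increments of $G$ over non-overlapping segments of one line. These increments sum to at most $M$.

Thus a whole row of coefficients has absolute sum at most $M2^{-|j|}$. There are at most $2^{m+|j|-j^*}$ rows, which proves the second bound.

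Finally, the interpolants converge uniformly to $f$, and the series $\sum I_{j,k}$ converges absolutely by (3). Its sum is therefore $\int_BH_P\,\rho$. ∎

### 5.2 Integration over One Cube

Given numbers $\pi_j\in[0,1]$, keep each term $I_{j,k}$ independently with probability $\pi_j$. Divide each kept term by $\pi_j$ and add the results. If $\sum_j\pi_j2^{|j|}$ is finite, this defines a rule of cost at most $6^m\sum_j\pi_j2^{|j|}$. Its bias comes only from the levels with $\pi_j=0$, and its variance is at most
$$\sum_{j:\,0<\pi_j<1}\pi_j^{-1}\sum_kI_{j,k}^2.\tag{4}$$

**Lemma 2.** *For every $K\ge1$ there are a deterministic and a randomized rule of cost $O(K)$ that estimate $\int_BH_P\,\rho$ with error $O(W_BK^{-\alpha})$ for every front $P$.*

*Proof.* Measure the imbalance of a level by $d=mj^*-|j|\ge0$. At most $(d+1)^m$ levels share the same pair $(j^*,d)$. Put
$$\theta=\frac1{m+1/4},\qquad\tau_d=\frac{\log_2K}m+\theta d .$$
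The deterministic rule takes $\pi_j=1$ if $j^*\le\tau_d$, and $\pi_j=0$ otherwise. The randomized rule takes
$$\pi_j=\min\{1,\,2^{-(m+1)(j^*-\tau_d)}\}.$$

In each estimate below, we first sum a geometric series over $j^*$ with $d$ fixed. Since $|j|=mj^*-d$, both costs are at most
$$C\sum_d(d+1)^m2^{m\tau_d-d}=CK\sum_d(d+1)^m2^{-(1-m\theta)d}.$$
By (3), the deterministic error is at most
$$CW_B\sum_d(d+1)^m2^{-(m+1)\tau_d+d}=CW_BK^{-1-1/m}\sum_d(d+1)^m2^{-((m+1)\theta-1)d}.$$
Multiplying the two bounds in (3) gives $\sum_kI_{j,k}^2\le2^mW_B^22^{-(3m+1)j^*+3d}$. The randomized rule is unbiased, and by (4) its variance is at most
$$CW_B^2\sum_d(d+1)^m2^{-(3m+1)\tau_d+3d}=CW_B^2K^{-3-1/m}\sum_d(d+1)^m2^{-((3m+1)\theta-3)d}.$$
All three series converge, because $m\theta<1$, $(m+1)\theta>1$ and $(3m+1)\theta>3$. ∎

### 5.3 Integration over the Objective Space

The integrand vanishes outside the positive orthant. For $q=1,2,\dots$, cut the shell $[0,q]^m\setminus[0,q-1)^m$ into cubes of side $1/q$. There are at most $mq^{2m-1}$ of them.

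For such a cube $B$, let $B'=B+(2/q,\dots,2/q)$. On $B'$ we have $H_P\ge M$. The gradient of $\log\rho$ is $O(q)$ on $[0,q+2]^m$, and $B\cup B'$ has diameter $O(1/q)$. Hence $\max_B\rho\le C\min_{B'}\rho$, and so
$$W_B\le C\int_{B'}H_P\,\rho .$$

Let $W_q$ be the sum of $W_B$ over shell $q$. The shifted cubes of this shell have disjoint interiors and lie in $\{q-1\le\|x\|_\infty\le q+2\}$. Every point lies in at most four of these regions. Together with $H_P(x)\le\prod_i|x_i|$ and the Gaussian tail bound, this yields
$$\sum_qW_q\le C\,\mathrm{EHVI}(P),\qquad W_q\le Ce^{-2\kappa q^2}\tag{5}$$
for a constant $\kappa>0$.

Put $\eta_q=\varepsilon\max\{1,\delta e^{\kappa q^2}\}$. If $\eta_q<1$, apply Lemma 2 with $K=\eta_q^{-1/\alpha}$ to every cube of shell $q$. Otherwise omit the shell, which causes an error of at most $W_q\le\eta_qW_q$. The triangle inequality and (5) give
$$\operatorname{err}(Q,P)\le C\sum_q\eta_qW_q\le C\varepsilon\,(\mathrm{EHVI}(P)+\delta).$$
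The cost is at most
$$C\varepsilon^{-1/\alpha}\sum_qq^{2m-1}\min\{1,(\delta e^{\kappa q^2})^{-1/\alpha}\}.$$
The terms with $\kappa q^2\le2\log(1/\delta)$ sum to $O(\log^m(1/\delta))$. For the other terms $\delta e^{\kappa q^2}\ge e^{\kappa q^2/2}$, so they sum to $O(1)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the construction.

The nodes depend on $(\mu,\Sigma)$ only through the constants $C$ and $\kappa$, which can be chosen uniformly on any compact family of nondegenerate Gaussians. All candidates in such a family can therefore share the same hypervolume evaluations, with only the weights changing. The 2-term scheme of [1] does not allow this reuse.

## 6 Lower Bounds for Approximate Cubature

This section shows that both constructions are optimal in $\varepsilon$ and in $\delta$. We first find a hard front inside any cube that has too few nodes. We then count the cubes that a rule must cover.

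### 6.1 Hard Fronts in One Cube

Only the case $g=1$ of the next lemma is needed in this section. Larger values of $g$ are used in Section 7.

**Lemma 3.** *Let $B=b+(0,s]^m$ with $b>0$, and let $\rho_B=\inf_B\rho$. Let $\ell,g,\nu$ be positive integers with $g\le m/2$ and $\nu\le\ell^{\lfloor m/g\rfloor-1}$. Suppose that the expected number of nodes of $Q$ in $B$ is at most $\ell^m/2$. Then some front $P$, possibly with infinite coordinates, satisfies $|P|\le3m\nu$, $U_P\subseteq\{y>b\}$ and*
$$\operatorname{err}(Q,P)\ge c\,s^{2m}\rho_B\,\ell^{-2m}\,\nu^{\beta}.$$
*Here $\beta=(g+1)/2$ for deterministic rules and $\beta=g/2$ for randomized rules.*

*Proof.* Define the signed error of a set $A$ by
$$e(A)=\sum_kw_kH_A(x^{(k)})-\int H_A\,\rho .$$
It is additive on disjoint sets, and $e(U_P)=Q(P)-\mathrm{EHVI}(P)$.

*Step 1: many cells have a large error.* Cut $B$ into $\ell^m$ congruent blocks, and cut each block into $2^m$ cells of side $\omega=s/(2\ell)$. The cells are
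$$A_z=b+\omega\prod_i(z_i-1,z_i],\qquad z\in\{1,\dots,2\ell\}^m .$$
Within a block, give each cell a factor $-1$ for every coordinate in which it is the upper half. By (1), the signed sum of the functions $H_{A_z}$ is a product of tents of height $\omega$ and width $2\omega$. This product vanishes outside the block, and its Lebesgue integral is $\omega^{2m}$.

If the block contains no node, the signed sum of the errors $e(A_z)$ therefore has absolute value at least $\omega^{2m}\rho_B$. One of its cells then satisfies
$$|e(A_z)|\ge\gamma:=2^{-m}\omega^{2m}\rho_B .$$
Call every cell with this property *bad*. The expected number of bad cells is at least $\ell^m/2$.

*Step 2: many bad cells lie in one product of antichains.* Split the coordinates into $g$ groups of sizes $m_a\ge\lfloor m/g\rfloor$. In group $a$, partition $\{1,\dots,2\ell\}^{m_a}$ by coordinate sum into at most $2m\ell$ layers. Cut each layer into pieces of $\nu$ elements and at most one smaller piece. Since $\nu\le\ell^{m_a-1}$, the number of pieces is at most
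$$(2\ell)^{m_a}/\nu+2m\ell\le C\ell^{m_a}/\nu .$$
Products of pieces partition the cells into at most $C\ell^m/\nu^g$ parts. Hence one fixed part $Z=Z_1\times\dots\times Z_g$ contains at least $c\nu^g$ bad cells in expectation.

*Step 3: fronts that switch these cells on and off.* Work in the coordinates of group $a$, and write $A_z$ also for the cells in these coordinates. For $T\subseteq Z_a$, take the points
$$b+\omega(z-e_i)\quad(z\in Z_a,\ i\text{ in group }a),\qquad b+\omega z\quad(z\in T).$$
Let $V_a(T)$ consist of all $y>b$ that are not $\le$ any of these points.

For $z\in Z_a$, the cell $A_z$ lies in $V_a(\emptyset)$. Otherwise $z\le z'-e_i$ for some $z'\in Z_a$, although $z$ and $z'$ have the same coordinate sum. Conversely, let $y\in V_a(\emptyset)$ and $y\le b+\omega z$. Then $y_i>b_i+\omega(z_i-1)$ for every $i$, so $y\in A_z$. It follows that
$$\mathbf 1_{V_a(T)}=\mathbf 1_{V_a(\emptyset)}-\sum_{z\in T}\mathbf 1_{A_z}.\tag{6}$$

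Extend the points of each group by $+\infty$ in all other coordinates. For every $i$, add the point with $i$-th coordinate $b_i$ and all other coordinates $+\infty$. The resulting front has at most $m+(m+g)\nu\le3m\nu$ points, and
$$U_P=V_1(T_1)\times\dots\times V_g(T_g)\subseteq\{y>b\}.$$
Let $E$ be the largest value of $\operatorname{err}(Q,P)$ among these finitely many fronts.

*Step 4: the errors add up.* Choose signs $\xi_a:Z_a\to\{\pm1\}$. By (6),
$$\sum_{z\in Z_a}\xi_a(z)\mathbf 1_{A_z}=\mathbf 1_{V_a(\{\xi_a=-1\})}-\mathbf 1_{V_a(\{\xi_a=1\})}.$$
Multiplying these identities over the groups shows that
$$X(\xi)=\sum_{z=(z^1,\dots,z^g)\in Z}\xi_1(z^1)\cdots\xi_g(z^g)\,e(A_z)$$
is a signed sum of $2^g$ values $e(U_P)$ for fronts from Step 3. Hence $\mathbb E X(\xi)^2\le4^gE^2$ for every choice of signs. Averaging over independent uniform signs removes the cross terms, so
$$4^gE^2\ge\mathbb E\sum_{z\in Z}e(A_z)^2\ge c\gamma^2\nu^g .$$
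This proves the randomized bound.

For a deterministic rule, write $X=\sum_{u\in Z_1}\xi_1(u)X_u$. Choose $\xi_2,\dots,\xi_g$ at random, and then choose $\xi_1$ so that $X=\sum_u|X_u|$.

Bonami's lemma [21, §9.1] states that a multilinear polynomial $F$ of degree at most $g$ in independent uniform signs satisfies $\mathbb EF^4\le9^g(\mathbb EF^2)^2$. By Hölder's inequality, $\mathbb E|F|\ge3^{-g}(\mathbb EF^2)^{1/2}$.

Let $n_u\le\nu^{g-1}$ be the number of bad cells in $Z$ with $z^1=u$. Applying this inequality to each $X_u$ gives
$$2^gE\ge\sum_u\mathbb E|X_u|\ge3^{-g}\gamma\sum_u\sqrt{n_u}\ge3^{-g}\gamma\,\nu^{-(g-1)/2}\sum_un_u\ge c\gamma\,\nu^{(g+1)/2}.$$
This proves the deterministic bound. ∎

For $g=1$ and $\nu=\ell^{m-1}$, both cases of the lemma read
$$\operatorname{err}(Q,P)\ge c\,s^{2m}\rho_B\,(\ell^m)^{-\alpha}.\tag{7}$$

### 6.2 The Number of Cubes

We need a region in which $\rho$ decreases quickly in every objective. Put $\Lambda=\Sigma^{-1}$, and let $v$ minimize $v^T\Lambda v$ on the probability simplex. First-order optimality gives $(\Lambda v)_i\ge v^T\Lambda v>0$ for all $i$. By continuity, there are a closed cube $D\subset(0,\infty)^m$ of positive volume and a constant $c_0>0$ such that $(\Lambda x)_i\ge2c_0$ for all $x\in D$ and all $i$.

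For large $R$, every partial derivative of $\log\rho$ on the scaled cube $RD$ lies between $-CR$ and $-c_0R$. Moreover, $RD$ contains at least $cR^{2m}$ disjoint cubes $B=b+(0,s]^m$ of side $s=1/R$. Each of them satisfies
$$\rho_B\ge c\rho(b),\qquad s^{2m}\rho_B\ge e^{-C_1R^2}$$
for a constant $C_1$.

Since $\log\rho$ is concave, $\rho(b+u)\le\rho(b)\exp(-c_0R\sum_iu_i)$ for all $u\ge0$. If $U_P\subseteq\{y>b\}$, then $H_P(x)\le\prod_i(x_i-b_i)_+$. Therefore
$$\mathrm{EHVI}(P)\le\rho(b)\Big(\int_0^\infty ue^{-c_0Ru}\,du\Big)^m\le Cs^{2m}\rho_B .$$

Choose $R=\sqrt{\log(1/\delta)/C_1}$, which is large when $\delta$ is small. Then $\delta\le s^{2m}\rho_B$. An $(\varepsilon,\delta)$-accurate rule thus has error at most $C\varepsilon s^{2m}\rho_B$ on every front with $U_P\subseteq\{y>b\}$.

Let $\ell$ be the largest integer for which the right side of (7) exceeds this bound. For small $\varepsilon$ we have $\ell^m=\Theta(\varepsilon^{-1/\alpha})$. By Lemma 3, each of the $cR^{2m}$ cubes must contain more than $\ell^m/2$ nodes in expectation. Together with Section 5, this proves the main result.

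**Theorem 2.** *Fix $m\ge2$ and a nondegenerate Gaussian. There are $\varepsilon_0,\delta_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$, the least cost of an $(\varepsilon,\delta)$-accurate rule in the sense of Definition 1 is*
$$\Theta\big(\varepsilon^{-m/(m+1)}\log^m(1/\delta)\big)\quad\text{for deterministic rules,}$$
$$\Theta\big(\varepsilon^{-2m/(3m+1)}\log^m(1/\delta)\big)\quad\text{for randomized rules.}$$

## 7 Fronts with at Most $n$ Points

The hard fronts in Theorem 2 grow as $\varepsilon$ decreases. We now require only that $\operatorname{err}(Q,P)\le\varepsilon$ for fronts with at most $n$ points, whose coordinates are not known in advance. Let $n\ge3m$, let $\varepsilon$ be sufficiently small, and put $h=\lfloor m/2\rfloor$. The cost will be compared with
$$F_{\rm det}=\min\{\varepsilon^{-m/(m+1)},\ n^{(h+1)/4}\varepsilon^{-1/2}\},\qquad F_{\rm ran}=\min\{\varepsilon^{-2m/(3m+1)},\ n^{h/4}\varepsilon^{-1/2}\}.$$

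### 7.1 Upper Bound

The first term of each minimum follows from Theorem 2 with $\delta=\delta_0$, because the EHVI is largest for the empty front. For the second terms we may assume $n\le\varepsilon^{-2}$, since otherwise the first terms are smaller.

Kaplan et al. [19] showed that a union of $n$ translated orthants in general position in $\mathbb R^m$ can be partitioned into $O(n^h)$ boxes; see also [20]. On the positive orthant, $H_P$ is therefore a signed sum of $O(n^h)$ functions of the form (1).

Each factor in (1) has at most two kinks, and so at most two nonzero Faber coefficients per level. Consequently, each level $j$ has only $O(n^h)$ nonzero terms $I_{j,k}$. This extends to fronts with ties, since each $I_{j,k}$ is continuous in the coordinates of $P$.

Take the single cube $B=[0,R]^m$, with $R=C\sqrt{\log(1/\varepsilon)}$ so large that the integral outside $B$ is at most $\varepsilon/4$. For every front, $W_B\le W:=2^mR^{2m}\max\rho$. For $2\le K\le\varepsilon^{-m}$, use the scheme of Section 5.2 with
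$$\pi_j=\begin{cases}\min\{1,K^24^{-|j|}\}&\text{if }2^{|j|}\le K^2,\\0&\text{otherwise.}\end{cases}$$
The cost is $O(K\log^{m-1}K)$. By (3), the bias is $O(WK^{-2})$, and every random summand has absolute value at most $WK^{-2}$. By (3) and (4), the variance is at most
$$\sum_{2^{|j|}>K}Cn^hW^2K^{-2}4^{-|j|}\le V:=Cn^hW^2K^{-4}\log^{m-1}K .$$
Taking $K=n^{h/4}\varepsilon^{-1/2}\log^C(1/\varepsilon)$ gives the randomized bound.

For the deterministic bound we fix one good outcome of this scheme. In every outcome the absolute weights sum to at most $CWK^3$. Indeed, there are $O(K^3)$ possible terms, and $2^{-|j|}/\pi_j\le1$ for each of them.

Cap all coordinates of $P$ at $R$, and round them up to multiples of a number $\Delta$. Rounding one coordinate adds length at most $\Delta$ to the dominated part of each line parallel to that axis. Hence $H_P$ changes on $B$ by at most $m\Delta R^{m-1}$. For $\Delta=\varepsilon^C$, the estimate and the integral over $B$ each change by at most $\varepsilon/8$.

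There are at most $(R/\Delta+2)^{mn}$ rounded fronts. For each of them, Bernstein's inequality bounds the deviation of the estimate from its mean by
$$C\big(\sqrt{Vt}+WK^{-2}t\big),$$
except with probability $2e^{-t}$. Take $t=Cn\log(1/\varepsilon)$. With probability at least $3/4$, all rounded fronts then have deviation at most $n^{(h+1)/2}K^{-2}\log^C(1/\varepsilon)$.

By Markov's inequality, the number of nodes is at most four times its expectation with probability at least $3/4$. Some outcome has both properties. Taking $K=n^{(h+1)/4}\varepsilon^{-1/2}\log^C(1/\varepsilon)$ gives the deterministic bound. Both choices of $K$ are at most $\varepsilon^{-m}$ when $\varepsilon$ is small.

### 7.2 Lower Bound

Suppose that a rule of cost $N$ has error at most $\varepsilon$ on all fronts with at most $n$ points. Apply Lemma 3 with $B=(1,2]^m$ and $\ell=\max\{1,\lceil(2N)^{1/m}\rceil\}$.

The choice $g=\nu=1$ gives $\ell\ge c\varepsilon^{-1/(2m)}$. In particular $\ell\ge2$ for small $\varepsilon$, and so $\ell^m=\Theta(N)$. For any $g\le h$, the lemma now gives
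$$N\ge c\,\nu^{\beta/2}\varepsilon^{-1/2},\qquad\text{where }\ \nu=\min\{\lfloor n/(3m)\rfloor,\ \ell^{\lfloor m/g\rfloor-1}\}.\tag{8}$$

First take $g=1$. If $\nu=\ell^{m-1}$, then (7) gives $N\ge c\varepsilon^{-1/\alpha}$, which is the first term of the minimum. Otherwise $\nu\ge n/(6m)$. Then (8) gives $N\ge cn^{1/2}\varepsilon^{-1/2}$ for deterministic rules and $N\ge cn^{1/4}\varepsilon^{-1/2}$ for randomized rules.

For $m\in\{2,3\}$, these are the second terms of $F_{\rm det}$ and $F_{\rm ran}$. For any $m$ and $n\ge\varepsilon^{-(m-1)/(m+1)}$, they are at least a constant times the first terms, because
$$\frac{m-1}{2(m+1)}+\frac12=\frac m{m+1},\qquad\frac{m-1}{4(m+1)}+\frac12\ge\frac{2m}{3m+1}.$$

Finally, let $n\le\varepsilon^{-1/(2m)}$ and take $g=h$. Then $\ell\ge cn$ and $\lfloor m/h\rfloor\ge2$, so $\nu\ge cn$. Now (8) gives the second term of each minimum. We have shown:

**Theorem 3.** *Fix $m\ge2$ and a nondegenerate Gaussian. Let $n\ge3m$ and let $\varepsilon$ be sufficiently small. Let $F$ denote $F_{\rm det}$ or $F_{\rm ran}$, according to the type of rule. Absolute error $\varepsilon$ on all fronts with at most $n$ points can be achieved at cost $F\log^{O(1)}(1/\varepsilon)$. Cost $\Omega(F)$ is necessary in each of the following cases:*

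1. *$m\in\{2,3\}$;*
2. *$n\le\varepsilon^{-1/(2m)}$;*
3. *$n\ge\varepsilon^{-(m-1)/(m+1)}$.*

## 8 Conclusion and Future Work

The center-of-mass formula of [1] is within a factor $2^m$ of the smallest rule that is exact on its grid. Monte Carlo integration leaves much more room. For a fixed Gaussian, the best front-independent rules with $N$ nodes have worst-case error $\Theta(N^{-1-1/m})$ if deterministic and $\Theta(N^{-3/2-1/(2m)})$ if randomized. Relative accuracy down to values of size $\delta$ costs a further factor $\Theta(\log^m(1/\delta))$ in nodes.

Three questions remain. First, for $m\ge4$, Theorem 3 gives no matching lower bound between its two ranges of $n$. Second, the lower bounds do not cover algorithms that choose nodes from earlier answers or combine the answers nonlinearly. Third, the approximate rules may have negative weights, their constants have not been optimized, and they have not been tested numerically. It is therefore open at what accuracy they overtake existing sampling methods in practice.

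## References

[1] I. Hupkens, M. Emmerich, A. Deutz. Faster computation of expected hypervolume improvement. arXiv:1408.7114, 2014.

[2] M. Emmerich. *Single- and multi-objective evolutionary design optimization assisted by Gaussian random field metamodels.* Dissertation, TU Dortmund, 2005.

[3] K. Yang, M. Emmerich, A. Deutz, C. M. Fonseca. Computing 3-D expected hypervolume improvement and related integrals in asymptotically optimal time. EMO 2017, 685–700.

[4] K. Yang, M. Emmerich, A. Deutz, T. Bäck. Efficient computation of expected hypervolume improvement using box decomposition algorithms. *J. Global Optim.* 75, 2019.

[5] J. Deng, J. Sun, Q. Zhang, H. Li. Expected hypervolume improvement is a particular hypervolume improvement. AAAI 2025.

[6] M. Emmerich. Preference-shaped expected hypervolume and R2 improvement: exact computation and monotonicity. arXiv:2605.28746, 2026.

[7] S. Daulton, M. Balandat, E. Bakshy. Differentiable expected hypervolume improvement for parallel multi-objective Bayesian optimization. NeurIPS 2020.

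[8] A. Rahat, T. Chugh, J. Fieldsend, R. Allmendinger, K. Miettinen. Efficient approximation of expected hypervolume improvement using Gauss–Hermite quadrature. arXiv:2206.07834, 2022.

[9] S. Ament, S. Daulton, D. Eriksson, M. Balandat, E. Bakshy. Unexpected improvements to expected improvement for Bayesian optimization. NeurIPS 2023.

[10] D. Dũng, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation.* Birkhäuser, 2018.

[11] M. Ullrich. A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.* 55, 2017.

[12] H.-J. Bungartz, M. Griebel. Sparse grids. *Acta Numerica* 13, 2004.

[13] M. Griebel, S. Knapek. Optimized general sparse grid approximation spaces for operator equations. *Math. Comp.* 78, 2009.

[14] D. Dũng, V. K. Nguyen. Optimal numerical integration and approximation of functions on $\mathbb R^d$ equipped with Gaussian measure. *IMA J. Numer. Anal.* 44, 2024.

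[15] A. Papageorgiou. Integration of monotone functions of several variables. *J. Complexity* 9, 1993.

[16] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Lecture Notes in Mathematics 1349, Springer, 1988.

[17] C. A. Micchelli, A. Pinkus. Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots. *SIAM J. Math. Anal.* 8, 1977.

[18] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.

[19] H. Kaplan, N. Rubin, M. Sharir, E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.* 38, 2008.

[20] R. Lacour, K. Klamroth, C. M. Fonseca. A box decomposition algorithm to compute the hypervolume indicator. *Comput. Oper. Res.* 79, 2017.

[21] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
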